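\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{example}{Example}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}

\title{Online Learning with an Expert of Unknown Quality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A forecaster predicts a sequence of labels with the advice of $n$ experts, the best of which makes $b$ mistakes. We determine which mistake bounds $f(b)$ can be guaranteed simultaneously for all $b\le B$, for every function $f$ and any number of labels, up to an additive error $O(1+\sqrt{B/\ln n})$. It follows that not knowing $b$ costs the same as multiplying the number of experts by $1+\min\{B,\ln n\}$. For general hypothesis classes we show that the cost can be of order $\sqrt{M\log M}$, where $M$ is the optimal loss with $b$ known. This matches the upper bound of Filmus, Hanneke, Mehalel and Moran, who left the optimal adaptive bound open. We also prove that every concave bound that is achievable with two labels is achievable, unchanged, with any number of labels.
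\end{abstract}

\section{Introduction}

Suppose a forecaster has to say each day which of $d$ possible outcomes will occur, and can first consult $n$ experts. The outcomes and the advice may be chosen adversarially. The forecaster may randomize, and would like to promise in advance that if the best expert errs at most $b$ times, then its own expected number of mistakes (its loss) will be at most $f(b)$. Which promises can be kept?

The problem goes back to Littlestone and Warmuth \cite{LW94} and Vovk \cite{V90}, and two families of promises have been studied closely. The first consists of linear functions. For $d=2$ and every $\theta\in(0,1)$, exponential weights \cite{V90,CB97} guarantee the expression under the infimum in
\begin{equation}\label{eq:F}
F(u,b)=\inf_{0<\theta<1}\ \frac{u+b\ln(1/\theta)}{2\ln\frac{2}{1+\theta}}
\end{equation}
with $u=\ln n$, and the coefficients are optimal as $n\to\infty$ \cite{V98}. Choosing the best $\theta$ requires knowing $b$.

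In the second family the forecaster is told $b$ and promises nothing if it is exceeded. Write $\ell_d(n,b)$ for the optimal loss. Br\^anzei and Peres \cite{BP19} determined $\ell_d(n,b)$ within $O(b)$ when $b$ is at most a small multiple of $\log n$, and found that to this accuracy two labels are the worst case. For $d=2$ and all $b$, Filmus, Hanneke, Mehalel and Moran \cite{FHMM23} proved $\ell_2(n,b)\le D/2+O(\sqrt D)$, where
$$D=D(n,b)=\max\Big\{t:\ n\sum_{j\le b}\binom tj\ge 2^t\Big\}$$
is the mistake bound of the binomial weights algorithm \cite{CB96}.

A forecaster is rarely told $b$. Filmus et al.\ gave a binary forecaster that does not need it and has loss $M+O(\sqrt{M\log M})$, where $M$ is the optimal loss with $b$ known. Their result holds for experts and for arbitrary hypothesis classes, and they left the best possible adaptive bound as an open problem. In this paper we describe all the promises that can be kept, up to a small additive error, and use the description to answer their question.

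\subsection{Our Results}

All constants are absolute; in particular, none depends on $d$. For $n\ge2$ put
$$\sigma(n,b)=1+\sqrt{b/\ln n},\qquad \mu(n,b)=1+\min\{b,\ln n\}.$$
Note that $\sigma(n,b)$ is bounded when $b=O(\log n)$.

Let $f:\{0,\dots,B\}\to\mathbb R$ be nondecreasing. Call $f$ \emph{achievable} if some forecaster has loss at most $f(b)$ whenever the best expert has made at most $b$ mistakes, for all $b\le B$. Let $v_d(n,f)$ be the least $c$ such that $f+c$ is achievable.

Our main result says that $v_d(n,f)$ can be read off from a single sequence of fair coin tosses. Let $N_b$ be the time of the $(b+1)$-st head, and define
$$X_f=\max_{b\le B}\big(N_b/2-f(b)\big),\qquad q_n(f)=\min\{x:\ \P(X_f>x)\le 1/n\}.$$

\begin{theorem}[Characterization]\label{thm:char}
For all $n,d\ge2$, all $B\ge0$ and every nondecreasing $f:\{0,\dots,B\}\to\mathbb R$,
$$|v_d(n,f)-q_n(f)|\le C\,\sigma(n,B).$$
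\end{theorem}

So, up to this error, a promise can be kept exactly when one expert who guesses at random would break it with probability at most $1/n$. Taking $f$ constant gives the minimax loss in every regime.

\begin{theorem}[Known Mistake Bound]\label{thm:known}
For all $n,d\ge2$ and $b\ge0$,
$$\ell_d(n,b)=\tfrac12D(n,b)+O(\sigma(n,b))=F\big(\ln n-\tfrac12\ln\mu(n,b),\,b\big)+O(\sigma(n,b)).$$
\end{theorem}

The error is smaller than that of \cite{FHMM23} by a factor of order $\sqrt{\log n}$, and for $n=2$ they showed that an error of this order is necessary. Next we identify the price of not knowing $b$.

\begin{theorem}[Unknown Mistake Bound]\label{thm:unknown}
Let $n,d\ge2$, $B\ge0$ and $n'=\lceil n\,\mu(n,B)\rceil$. With $n$ experts and $d$ labels:
\begin{enumerate}
\item[(i)] Some forecaster guarantees $\ell_2(n',b)+C\sigma(n,B)$ for all $b\le B$.
\item[(ii)] No forecaster guarantees $\ell_2(n',b)-C\sigma(n,B)$ for all $b\in[B/2,B]$.
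\item[(iii)] If $n\ge3$, some forecaster guarantees $\ell_2(n,b)+C\sigma(n,b)\ln\ln n$ for all $b\ge0$.
\end{enumerate}
\end{theorem}

By Theorem~\ref{thm:known}, the price on the range $b\le B$ is $(1+o(1))\log_4(B+1)+O(1)$ when $B=o(\log n)$. For large $n$ and any $B\ge\ln n$ it is $\Theta(\sqrt{B/\ln n}\,\ln\ln n)$, so (iii) has the right order. For instance, when $B=\Theta(\log n)$ the price is $\Theta(\log\log n)$, while the bound of \cite{FHMM23} is $O(\sqrt{\log n\log\log n})$.

No such improvement is possible for general classes. Let $H$ be a class of binary functions on a domain. In each round the adversary presents a point and the forecaster predicts its label. Let $M_b(H)$ be the optimal loss of a forecaster who is told that some $h\in H$ errs at most $b$ times.

\begin{theorem}[Hypothesis Classes]\label{thm:class}
For every large $m$ there is a class $H$ with the following property. For every forecaster there is a sequence on which the best hypothesis makes $b$ mistakes, $M_b(H)=\Theta(m)$, and the loss is at least $M_b(H)+c\sqrt{m\ln m}$.
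\end{theorem}

Finally, we compare many labels with two at a precision much finer than $\sigma$. Here a bound may depend on the whole vector of mistake counts.

\begin{theorem}[Reduction to Two Labels]\label{thm:labels}
Let $n,d\ge2$.
\begin{enumerate}
\item[(i)] Let $\Gamma:\mathbb R_+^n\to\mathbb R$ be concave and nondecreasing, and let $L_i$ be the number of mistakes of expert $i$. The bound $\Gamma(L_1,\dots,L_n)$ is achievable with $d$ labels if and only if it is achievable with two.
\item[(ii)] For every $b$, $\ \ell_2(n,b)\le\ell_d(n,b)\le\ell_2(n,b)+C\ln(2+b/\ln n)$.
\end{enumerate}
\end{theorem}

Part (i) covers linear bounds, bounds such as $b+c_1\sqrt{b\ln n}+c_2\ln n$, and their versions with a prior on the experts. Their optimal constants therefore do not depend on $d$. We do not know whether $\ell_d(n,b)=\ell_2(n,b)$ holds exactly.

\subsection{Further Related Work}

Testing a bound against random outcomes is an idea of Cover \cite{C65}, developed for general adaptive bounds by Foster, Rakhlin and Sridharan \cite{FRS15}. The criteria in \cite{FRS15,FHMM23} involve a supremum over all adversaries, and Theorem~\ref{thm:char} evaluates such a supremum. Koolen \cite{K13} studied a different trade-off, between the regrets to different experts.

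Abernethy, Langford and Warmuth \cite{ALW06} proved $\ell_2(n,b)\le D/2+O(1)$ for $n$ large in terms of $b$. Our potential function is in the spirit of their binning algorithm and uses the bound of Lai and Robbins \cite{LR76} on the maximum of dependent variables. Cooper and Ellis \cite{CE09} showed that $D$ is nearly the optimal deterministic bound when $b$ is proportional to $\log n$.

An unknown $b$ is usually handled by retuning the learning rate \cite{CB97,ACG02} or by averaging over it \cite{CV10,KvE15}. We average in Theorem~\ref{thm:unknown}(iii), with a weight modeled on the anytime potential of Harvey, Liaw, Perkins and Randhawa \cite{HLPR20}.

\section{Preliminaries}

In each round the experts announce labels in $[d]$, the forecaster announces a distribution $\pi$ on $[d]$, and the outcome $y$ is revealed. The forecaster loses $1-\pi(y)$. We write $L=(L_1,\dots,L_n)$ for the mistake counts so far and $L^*=\min_iL_i$.

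\begin{definition}[Value of a Bound]
Let $\Gamma:\mathbb N^n\to\mathbb R\cup\{\infty\}$ be nondecreasing with $\Gamma(0)<\infty$. Its \emph{value} $v_d(\Gamma)$ is the infimum of all $c$ such that some forecaster has total loss at most $\Gamma(L)+c$ after every finite sequence of rounds.
\end{definition}

Thus $v_d(n,f)$ is the value of $f(L^*)$, where $f(b)=\infty$ for $b>B$.

\begin{definition}[Uniform Adversary]
In each round a \emph{uniform adversary} picks $a\ge2$ labels, assigns one of them to each expert, and draws the outcome uniformly from these $a$ labels. Its choices may depend on the past outcomes and on private randomness. Its \emph{clock} $s$ starts at $0$ and advances by $p=1-1/a$.
\end{definition}

In such a round each expert errs with probability $p$, and the forecaster loses at least $p$ in expectation. With two labels the clock is half the number of rounds.

Throughout, $\lambda=\ln n$. The letters $c,C$ denote positive constants that may change from line to line, and $\asymp$ denotes equality up to constant factors. Let $S_t$ be the number of heads in $t$ fair tosses and let $W_t=t-2S_t$. A head stands for a mistake, and $N_b>t$ means $S_t\le b$.

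For $t\ge2b$, $t>0$, put $\eps=1-2b/t$ and
$$I(t,b)=\max_{0\le z\le1}\ \ln\big((1+z)^{t-b}(1-z)^b\big),$$
and put $I(t,b)=0$ otherwise. The maximum is attained at $z=\eps$, and $t\eps^2/2\le I\le t\eps^2$. For integers $t\ge2b$ we have the standard estimates
\begin{equation}\label{eq:binom}
\P(S_t=b)\asymp\frac{e^{-I}}{\sqrt{1+b}},\qquad \P(S_t\le b)\asymp\frac{e^{-I}}{\sqrt{1+\min\{b,I\}}}.
\end{equation}
The first is Stirling's formula. For the second, consecutive terms of the tail have ratios $(b-j)/(t-b+j+1)$, so the tail is of order $\min\{1/\eps,\sqrt{1+b}\}$ times its largest term.

The substitution $\theta=(1-z)/(1+z)$ shows that $t=2F(u,b)$ is the solution of $I(t,b)=u$. The function $F$ is concave, nondecreasing and homogeneous of degree one. With $\eps$ evaluated at $t=2F(u,b)$,
\begin{equation}\label{eq:deriv}
F-b\asymp\sqrt{u(b+u)},\qquad \eps\asymp\sqrt{\frac{u}{b+u}},\qquad \frac{\partial F}{\partial u}=\frac1{2\ln(1+\eps)},\qquad \frac{\partial F}{\partial b}\ge1+\frac\eps4 .
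\end{equation}
In particular, if $u\asymp\lambda$ and $\sigma=\sigma(n,b)$, then $F-b\asymp\sigma\lambda$, $\eps\asymp1/\sigma$ and $\partial F/\partial u\asymp\sigma$.

\section{Properties of the Optimal Loss}

We first show that uniform adversaries suffice. The argument is that of the abstract theorem in \cite{BP19}, applied to a general bound.

\begin{lemma}\label{lem:dual}
We have $v_d(\Gamma)=\sup\E[s-\Gamma(L)]$, where the supremum is over uniform adversaries stopped at a bounded stopping time. If the value is finite, some forecaster attains it.
\end{lemma}
\begin{proof}
Every forecaster has expected loss at least $\E s$, which gives one inequality. For the other, let $V(x)=\sup\E[s-\Gamma(x+L)]$ and assume $V(0)<\infty$. The function $V$ is nonincreasing and $V\ge-\Gamma$. Given the advice in a round, let $e^y\in\{0,1\}^n$ mark the experts who err if the outcome is $y$. For every set $A$ of $a\ge1$ labels,
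\begin{equation}\label{eq:avg}
V(x)\ge1-\frac1a+\frac1a\sum_{y\in A}V(x+e^y).
\end{equation}
For $a=1$ this is monotonicity. For $a\ge2$ the adversary can begin with a uniform round on $A$, after moving into $A$ the experts who vote outside it. Moving them only decreases $e^y$ for $y\in A$.

Suppose the mistake counts are $x$. If $V(x)=-\infty$, then $\Gamma$ is infinite from now on. Otherwise choose $\pi$ with
\begin{equation}\label{eq:rule}
\pi(y)\ge\big(1+V(x+e^y)-V(x)\big)_+\quad\text{for all }y.
\end{equation}
This is possible by \eqref{eq:avg}, applied to the labels for which the right side is positive. The loss in the round is at most the decrease of $V$, so the total loss is at most $V(0)-V(L)\le V(0)+\Gamma(L)$.
\end{proof}

Next we imitate a round with many labels by at most two binary rounds.

\begin{proof}[Proof of Theorem~\ref{thm:labels}(i)]
Clearly $v_2(\Gamma)\le v_d(\Gamma)$. For the converse, take a uniform adversary with $d$ labels and a bounded stopping time, and call its play \emph{virtual}. A virtual round with $a$ labels is carried out with one of two random codes.
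\begin{itemize}
\item The \emph{short code} is a uniformly random surjection from the $a$ labels onto $\{0,1\}$.
\item The \emph{long code} is a uniformly random surjection onto $\{0,10,11\}$ if $a=3$, and onto $\{00,01,10,11\}$ if $a\ge4$.
\end{itemize}
The binary adversary tosses fair coins, one per real round, until they spell a codeword. Each expert predicts the successive bits of the codeword of its label, and predicts $0$ if the codeword has run out. The virtual outcome $Y$ is drawn uniformly from the labels whose codeword was spelled.

By symmetry $Y$ is uniform and independent of the tosses, so the virtual play has the correct law. Let $w$ be the expected number of tosses. Each expert makes $w/2$ real mistakes in expectation. It makes none if its label is $Y$. By symmetry, it makes $w/(2p)$ in expectation given any other value of $Y$.

The short code has $w=1$, and the long code has $w=3/2$ or $w=2$. Use the long code with probability $0$ if $a=2$, with probability $2/3$ if $a=3$, and with probability $2p-1$ if $a\ge4$. In each case the mixture has $w=2p$. Hence the real clock $s'$ and the real mistake counts $L'$ satisfy
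\begin{equation}\label{eq:sim}
\E[s'\mid\text{virtual play}]=s,\qquad \E[L'\mid\text{virtual play}]=L .
\end{equation}
Jensen's inequality gives $\E[s'-\Gamma(L')]\ge\E[s-\Gamma(L)]$, and Lemma~\ref{lem:dual} completes the proof.
\end{proof}

\begin{example}
The equality $v_d(\Gamma)=v_2(\Gamma)$ fails for general bounds. Let $n=3$, let $\Gamma(L)=0$ if $\min_iL_i=0$ and $\max_iL_i\le1$, and let $\Gamma(L)=\infty$ otherwise. A uniform adversary can risk only one round, so $v_2(\Gamma)=1/2$ and $v_3(\Gamma)=2/3$.
\end{example}

\section{Lower Bound}

The function $f$ can be very irregular, so there is no formula for the law of $X_f$. The following lemma controls its tail regardless.

\begin{lemma}\label{lem:growth}
Let $t_b$, $b\in J$, be integers with $t_b\le T$ and $t_b-2b\ge\Delta>0$. Then
$$\P(N_b>t_b-1\text{ for some }b\in J)\ \ge\ (1+\Delta/T)\ \P(N_b>t_b\text{ for some }b\in J).$$
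\end{lemma}
\begin{proof}
We may take $T$ to be an integer. Let $A$ be the event on the right. On $A$, the walk $W$ is at least $\Delta$ at the first time $t_b$ for which $S_{t_b}\le b$. By optional stopping, $\E[W_T1_A]\ge\Delta\,\P(A)$. So some increment $\xi_i=W_i-W_{i-1}$ has $\E[\xi_i1_A]\ge(\Delta/T)\P(A)$, which means
$$\P(A\mid\xi_i=1)\ge(1+\Delta/T)\,\P(A).$$
Moving a tail from position $i$ to the front of the sequence does not increase any $S_t$. Therefore $\P(A\mid\xi_1=1)\ge\P(A\mid\xi_i=1)$. Finally, $\P(A\mid\xi_1=1)$ is the probability on the left of the statement.
\end{proof}

We now treat a range of $b$ on which $\sigma(n,b)$ has a fixed order $\rho$. The adversary will use independent experts, and the difficulty is that it must decide when to stop without seeing the future.

\begin{proposition}\label{prop:window}
Let $n$ exceed a suitable constant and let $\rho\ge1$. Let $J\subseteq\{0,\dots,B\}$ be nonempty, with $\rho^2\lambda\le b+\lambda\le4\rho^2\lambda$ for all $b\in J$. Put $X_J=\max_{b\in J}(N_b/2-f(b))$ and $q_J=\min\{x:\P(X_J>x)\le1/n\}$. Then
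\begin{enumerate}
\item[(a)] $\P(X_J>q_J+y)\le(C/n)\,e^{-cy/\rho}$ for all $y\ge0$;
\item[(b)] $v_2(n,f)\ge q_J-C\rho$.
\end{enumerate}
\end{proposition}
\begin{proof}
Add a constant to $f$ so that $q_J=0$, and let $t_b=\lfloor2f(b)\rfloor$. For $K\subseteq J$ and an integer $x$, let $A_K(x)$ be the event that $N_b>t_b+x$ for some $b\in K$. Then $A_J(x)=\{X_J>x/2\}$, so
$$\P(A_J(0))\le1/n<\P(A_J(-1)).$$
By \eqref{eq:binom}, the first inequality forces $I(t_b,b)\ge\lambda/2$ for all $b\in J$. By \eqref{eq:deriv}, $t_b-2b\ge c_0\rho\lambda$ for a constant $c_0>0$.

Let $\Delta_0=\lceil C_0\rho\lambda\rceil$. If $C_0$ is large, Hoeffding's maximal inequality gives
\begin{equation}\label{eq:remote}
\P(N_b>2b+\Delta_0\text{ for some }b\in J)\le\P\Big(\max_{t\le8\rho^2\lambda+\Delta_0}W_t\ge\Delta_0\Big)\le\frac1{2n}.
\end{equation}
Call $b$ \emph{remote} if $t_b>2b+\Delta_0$.

(a) Lower $t_b$ to $2b+\Delta_0$ for every remote $b$. This enlarges the events $A_J(x)$, and by \eqref{eq:remote} we still have $\P(A_J(0))\le2/n$. Now $t_b=O(\rho^2\lambda)$ for all $b\in J$. Repeated use of Lemma~\ref{lem:growth} gives $\P(A_J(x))\le(2/n)(1+c/\rho)^{-x}$ for $x\ge0$.

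(b) Let $J_1$ be the set of $b\in J$ that are not remote. By \eqref{eq:remote}, $\P(A_{J_1}(-1))\ge1/(2n)$. By Lemma~\ref{lem:growth},
$$\P(A_K(-x-1))\ge(1+c/\rho)\,\P(A_K(-x))\qquad\text{for }K\subseteq J_1,\ \ 0\le x\le c_0\rho\lambda/2 .$$
Choose an integer $h\asymp\rho$ with $(1+c/\rho)^{h-1}\ge8$, and let $m=\lfloor c_0\rho\lambda/(2h)\rfloor\asymp\lambda$.

We construct sets $J_1\supseteq\dots\supseteq J_m$ with $n\,\P(A_{J_k}(-kh))\ge2^{k+1}$. This holds for $k=1$. Given $J_k$, let $b_k$ be its smallest element such that
\begin{equation}\label{eq:stage}
n\,\P\big(A_{J_k\cap[0,b_k]}(-kh)\big)\ge2^k,
\end{equation}
and let $J_{k+1}=J_k\cap[b_k,\infty)$. The elements before $b_k$ contribute less than $2^k$, so $n\,\P(A_{J_{k+1}}(-kh))\ge2^k$. If $k<m$, lowering the threshold by another $h$ gives the required inequality for $k+1$.

Let all predictions and outcomes be independent fair bits, so that the experts err independently. Let $\tau_b$ be the first time at which $L^*>b$. The adversary stops at time $\tau_\beta$, where $\beta$ is the first $b\in J_1$ such that
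$$\tau_b>t_b-kh\quad\text{for some }k\le m\text{ with }b\in J_k .$$
If there is no such $b$, then $\beta=\max J_1$. This is a stopping time with finite mean. Put $Y=\tau_\beta/2-f(\beta)$. One round before $\tau_\beta$ we have $L^*\le\beta$, so a forecaster achieving $f+v$ has loss at most $f(\beta)+v+1$ at time $\tau_\beta$. Its expected loss is $\E\tau_\beta/2$. Thus $v_2(n,f)\ge\E Y-1$.

Fix $k\le m$. By \eqref{eq:stage} and independence, with probability at least $1-e^{-2^k}$ there is $b\in J_k$ with $b\le b_k$ and $\tau_b>t_b-kh$. In that case either $\beta=b$, or $\beta<b_k$ and so $\beta\notin J_{k+1}$. Either way $Y\ge-kh/2$. Hence
$$\P(Y<-kh/2)\le e^{-2^k}\qquad(1\le k\le m).$$
We also always have $Y\ge-\max_{b\in J_1}|N_b/2-b|-\Delta_0$, where $N_b$ refers to the first expert. By Doob's inequality the right side has $L^2$ norm $O(\rho\lambda)$. Using Cauchy--Schwarz on the event $Y<-mh/2$, we get
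$$\E Y\ge-\frac h2\Big(1+\sum_{k\ge1}e^{-2^k}\Big)-C\rho\lambda\,e^{-2^{m-1}}\ge-C\rho.\qedhere$$
\end{proof}

\section{Algorithm and Upper Bound}

Let $Z_0,Z_1,\dots$ be independent copies of a variable $Z$ with $\P(Z=k/2)=2^{-k}$ for $k\ge1$, so that $N_b/2=Z_0+\dots+Z_b$. Fix $x\in\mathbb R$. We give an expert with $j$ mistakes at clock $s$ the weight
$$g(s,j)=\E\Big(s-x+\max_{j\le b\le B}\big(Z_j+\dots+Z_b-f(b)\big)\Big)_+,$$
with $g(s,j)=0$ for $j>B$. Although $g$ is defined through fair coins, it works for any number of labels.

\begin{lemma}\label{lem:upper}
For every uniform adversary and every bounded stopping time,
$$\E\big(s-f(L^*)-x\big)_+\le n\,\E(X_f-x)_+ .$$
Consequently $v_d(n,f)\le x+n\,\E(X_f-x)_+$.
\end{lemma}
\begin{proof}
We have $(s-f(L^*)-x)_+\le\sum_ig(s,L_i)$ and $g(0,0)=\E(X_f-x)_+$. So it suffices to show that each $g(s,L_i)$ is a supermartingale, that is,
\begin{equation}\label{eq:super}
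g(s,j)\ge p\,g(s+p,j+1)+(1-p)\,g(s+p,j)\qquad\text{for }p=\tfrac12,\tfrac23,\tfrac34,\dots
\end{equation}
Let $j\le B$. Conditioning on $Z_j$ gives $g(s,j)=\E\psi(s+Z)$, where $\psi(r)$ is an average of functions of the form $(r-z)_+$ and $\psi(r)\ge g(r,j+1)$. With $\chi(z)=\E(Z-z)_+$, inequality \eqref{eq:super} therefore follows from
$$\chi(z)\ge p\,(p-z)_++(1-p)\,\chi(z-p)\qquad\text{for all real }z.$$
For $z\le p$ the right side equals $1-z$, which is at most $\chi(z)$ because $\E Z=1$.

For $z>p$ we need $\chi(r+p)\ge(1-p)\chi(r)$ with $r=z-p>0$. On $[0,\infty)$ the function $\chi$ interpolates $4^{-r}$ linearly between half-integers. Hence $\chi(r+\frac12)=\frac12\chi(r)$ and $|\chi'|\le2\chi$. This gives equality for $p=\frac12$. For $p=\frac23$, convexity gives $\chi(r+\frac23)=\frac12\chi(r+\frac16)\ge\frac13\chi(r)$. For $p\ge\frac34$ we have $\chi(r+p)\ge\chi(r+1)=\frac14\chi(r)$. The last claim of the lemma follows from Lemma~\ref{lem:dual}.
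\end{proof}

The forecaster can be made explicit. The function
$$V(L)=\inf_{s\in\mathbb R}\Big(x-s+\sum_ig(s,L_i)\Big)$$
is nonincreasing, is at least $-f(L^*)$, and satisfies \eqref{eq:avg} by \eqref{eq:super}. So the rule \eqref{eq:rule} with this $V$ attains the bound of the lemma.

\begin{proof}[Proof of Theorem~\ref{thm:char}]
Write $\sigma=\sigma(n,B)$, and first let $n$ be large. Partition $\{0,\dots,B\}$ into the nonempty sets on which $4^k\lambda\le b+\lambda<4^{k+1}\lambda$. Here $1\le2^k\le\sigma$. Let $q^*$ be the largest of the quantiles $q_J$ of these sets. By Proposition~\ref{prop:window}(a),
$$n\,\P(X_f>q^*+y)\le C\sum_{k\ge0:\ 2^k\le\sigma}e^{-cy/2^k}\qquad(y\ge0).$$
It follows that $q^*\le q_n(f)\le q^*+C\sigma$ and $n\,\E(X_f-q^*)_+\le C\sigma$. Proposition~\ref{prop:window}(b) and Lemma~\ref{lem:upper} now give
$$q^*-C\sigma\le v_2(n,f)\le v_d(n,f)\le q^*+C\sigma .$$

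If $n$ is bounded, then $\sigma\asymp\sqrt{B+1}$. Let $x=\max_b(b-f(b))$. By Doob's inequality $\E(X_f-x)^2=O(B+1)$. Hence $q_n(f)=x+O(\sigma)$, and $v_d(n,f)\le x+O(\sigma)$ by Lemma~\ref{lem:upper}. If all experts agree and the outcomes are fair bits, the forecaster loses $b$ in expectation by the time the experts have made $b$ mistakes. So $v_d(n,f)\ge x$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:known}]
Take $B=b$ and $f=0$. Then $X_f=N_b/2$ and $2q_n(f)\in\{D,D+1\}$, which gives the first formula. Let $u=\lambda-\frac12\ln\mu(n,b)$. For large $n$, \eqref{eq:binom} gives
$$\lfloor2F(u-C,b)\rfloor\le D\le\lceil2F(u+C,b)\rceil,$$
and the second formula follows from \eqref{eq:deriv}. For bounded $n$, both $D/2$ and $F(u,b)$ equal $b+O(\sqrt{b+1})$.
\end{proof}

We note two consequences. Doubling $n$ changes $\ell_d(n,b)$ by $O(\sigma(n,b))$. Also, since $D\ge2b$,
\begin{equation}\label{eq:D}
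D(n,b)-2b+\sigma(n,b)\asymp\sigma(n,b)\,\lambda .
\end{equation}

\section{Unknown Mistake Bound}

In this section we prove Theorem~\ref{thm:unknown}. In parts (i) and (ii) we write $\sigma=\sigma(n,B)$ and $\mu=\mu(n,B)$.

\begin{proof}[Proof of part (i)]
Let $D_b=D(2n',b)$. By \eqref{eq:D}, $0\le D_b-2b\le C\sigma\lambda$ for $b\le B$. Let $\Delta_b$ be the least multiple of $h$ that exceeds $D_b-2b$. We choose the integer $h=O(\sigma)$ large enough that $\Delta_b$ takes at most $1+\lambda$ values. It then takes at most $\mu$ values.

Put $f(b)=(D_b+h)/2$. If $X_f>0$, then for some $b$ the walk $W$ reaches $\Delta_b$ by time $2b+\Delta_b$. Fix a value $\Delta$, let $b$ be the largest index with $\Delta_b=\Delta$, and let $t=2b+\Delta>D_b$. By the reflection principle, $W$ reaches $\Delta$ by time $t$ with probability at most $2\,\P(S_t\le b)<1/n'$. Summing over the values of $\Delta$ gives $\P(X_f>0)\le\mu/n'\le1/n$.

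Thus $q_n(f)\le0$, and $f+C\sigma$ is achievable by Theorem~\ref{thm:char}. By Theorem~\ref{thm:known}, $f(b)=\ell_2(n',b)+O(\sigma)$.
\end{proof}

\begin{proof}[Proof of part (ii)]
If $\mu$ is bounded, the claim follows from Theorem~\ref{thm:known}. So assume that $n$ and $B$ are large. Let $u=\lambda+\frac12\ln\mu-C_1$, where $C_1$ is a large constant. Put $f(b)=F(u,b)$ for integers $b\in[B/2,B]$, and extend $f$ by a constant to smaller $b$. By Theorem~\ref{thm:known} and \eqref{eq:deriv}, $f(b)=\ell_2(n',b)+O(\sigma)$ on $[B/2,B]$. By Theorem~\ref{thm:char} it suffices to show $\P(X_f>0)>1/n$.

Let $t_b=\lceil2f(b)\rceil$, and let $Q$ count the $b\in[B/2,B]$ with $S_{t_b}=b$. If $Q>0$ then $X_f>0$. Since $I(t_b,b)=u+O(1)$, estimate \eqref{eq:binom} gives $\E Q\asymp\sqrt B\,e^{-u}$.

By \eqref{eq:deriv}, $t_{b+k}-t_b>(2+c/\sigma)k-1$. In particular $t_{b+k}-t_b\ge2k$, and $I(t_{b+k}-t_b,k)\ge ck/\sigma^2-C$. So, given $S_{t_b}=b$, the expected number of larger indices counted by $Q$ is at most
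$$\sum_{k\ge1}\frac{C\,e^{-ck/\sigma^2}}{\sqrt k}=O(\sigma).$$
Hence $\E Q^2\le C\sigma\,\E Q$. Since $\sqrt B/\sigma\asymp\sqrt\mu$,
$$\P(Q>0)\ge\frac{(\E Q)^2}{\E Q^2}\ge c\sqrt\mu\,e^{-u}=\frac{c\,e^{C_1}}n>\frac1n.\qedhere$$
\end{proof}

\begin{proof}[Proof of part (iii)]
By duplicating experts we may assume that $n$ is large. Let $u=\lambda+3\ln\lambda$. We show that the bound $F(u,L^*)$ is achievable, which suffices by Theorem~\ref{thm:known} and \eqref{eq:deriv}. This bound is concave in $L$, so by Theorem~\ref{thm:labels}(i) we may take $d=2$.

For an expert with $b$ mistakes after $t$ rounds, let
$$M(z)=(1+z)^{t-b}(1-z)^b,\qquad \Phi(t,b)=\int_0^1\big(M(z)+M(-z)-2\big)\frac{dz}{z^2}.$$
Against a binary uniform adversary each $M(z)$ is a martingale, so $\Phi$ is a martingale that starts at $0$. Let $t\ge1$. We have $M(z)+M(-z)\ge2(1-z^2)^{t/2}\ge2-2tz^2$. Using this for $z\le t^{-1/2}$, and $M(-z)\ge0$ for larger $z$, we obtain
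$$\Phi(t,b)\ge\int_{t^{-1/2}}^1M(z)\frac{dz}{z^2}-4\sqrt t .$$
Suppose $I=I(t,b)\ge4$. The function $\ln M$ is concave, vanishes at $0$ and equals $I$ at $\eps$. So $M\ge e^{I-1}$ on $[(1-1/I)\eps,\eps]$. Since $\sqrt{I/t}\le\eps\le\sqrt{2I/t}$, the integral is at least $\sqrt t\,G(I)$, where $G(I)=e^I/(4I^{3/2})$. Set $G(I)=0$ for $I<4$. Then at every bounded stopping time $\tau$, summing over the experts gives
$$\E\Big[\sqrt\tau\,\big(G(I(\tau,L^*))-4n\big)\Big]\le0 .$$
By Lemma~\ref{lem:dual}, it remains to check that for all $t$ and $b$,
$$t-2F(u,b)\le\frac{\sqrt t\,\big(G(I(t,b))-4n\big)}{4n\sqrt{2u}} .$$
Let $t'=2F(u,b)$. If $I\le u-1$, then $t'>t$, and on $[t,t']$ the derivative of $I(\cdot,b)$ is at most $\sqrt{2u/t'}$. Hence $t'-t\ge\sqrt{t/(2u)}$, as required. If $I>u-1$, the left side is at most $t-2b\le\sqrt{2It}$. In this case $G(I)\ge4n(1+2\sqrt{uI})$, because $e^u=n\lambda^3$ and $n$ is large.
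\end{proof}

\section{Many Labels and a Known Mistake Bound}

The bound that defines $\ell_d(n,b)$ is not concave, and the simulation of Section~3 may push the best expert past $b$ mistakes. We get around this by passing through a game with a fixed horizon.

Let $R(T)$ be the maximum of $\E[T/2-L^*]$ over binary uniform adversaries that play $T$ rounds. We use four facts.
\begin{itemize}
\item The process $t/2-L^*$ is a submartingale, so stopping before time $T$ does not help.
\item $R(T+1)\le R(T)+1/2$.
\item $R(T)\le\sqrt{T\lambda/2}$, by Hoeffding's lemma.
\item $R(T')\ge(T'/T)R(T)$ for $T'\le T$. Indeed, the adversary can play a uniformly random set of $T'$ of the $T$ rounds and simulate the others privately.
\end{itemize}

\begin{lemma}\label{lem:clock}
Consider a uniform adversary with any number of labels and a bounded stopping time. If its clock never exceeds $T/2$, then $\E[s-L^*]\le R(T)+C$.
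\end{lemma}
\begin{proof}
We repeat the simulation of Section~3, but correlate the choices between the short and the long code so that the number of tosses cannot run ahead of the clock.

For the rounds with $a\ge4$, draw a single $U$ uniformly from $[0,1]$. If $r$ is the clock accumulated in earlier rounds of this kind, use the code with $\lfloor U+2r+2p\rfloor-\lfloor U+2r\rfloor$ tosses. This is the long code with probability $2p-1$.

For the rounds with $a=3$, keep an integer counter $K\ge-2$ and use the long code when $K\ge0$. Subtract $2$ from $K$ if the round took two tosses, and add $1$ otherwise. This chain has bounded jumps and drift $-1/2$ on $K\ge0$, so it has a stationary law with finite mean. Draw the initial value $K_0$ from this law. In stationarity the mean drift $1-\frac32\P(K\ge0)$ vanishes, so the long code is used with probability $2/3$. The first $k$ rounds of this kind take at most $4k/3+(K_0+2)/3$ tosses.

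Each virtual outcome is uniform given $U$, $K_0$, the past play and the current tosses. So conditioning on the virtual play does not change the above probabilities, and \eqref{eq:sim} still holds. Therefore $\E[s-L^*]\le\E[s'-\min_iL_i']$. There are at most $T+K_0+3$ real rounds. Conditioning on $K_0$ bounds the last expectation by $\E R(T+K_0+3)\le R(T)+C$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:labels}(ii)]
The first inequality is clear. Write $\ell_d$, $D$ and $\sigma$ for the values at $(n,b)$, and let $P_t=\P(S_t\le b)$. By Theorem~\ref{thm:known} we may assume that $\sigma$ is large, so $b\asymp\sigma^2\lambda$. By Lemma~\ref{lem:growth},
\begin{equation}\label{eq:ratio}
P_{t-1}\ge\Big(1+\frac{t-2b}t\Big)P_t\qquad(t>2b).
\end{equation}

\emph{From $d$ labels to a fixed horizon.} By \eqref{eq:D}, the factor in \eqref{eq:ratio} is at least $1+c/\sigma$ for $t\ge D+\sigma$. Since $P_{D+1}<1/n$, there is an integer $T\ge D$ with $T=D+O(\sigma\ln\sigma)$ and $n\,\E(N_b-T)_+\le1$.

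By Lemma~\ref{lem:dual}, some uniform adversary keeps $L^*\le b$ and has $\E s\ge\ell_d-1$. By Lemma~\ref{lem:upper} it has $\E(s-T/2)_+\le1$. Stop it early if its clock reaches $T/2$. Lemma~\ref{lem:clock} then gives $R(T)\ge\ell_d-b-C$. Since $R(T)/T=O(1/\sigma)$, every positive integer $T'\le D$ with $D-T'=O(\sigma\ln\sigma)$ satisfies
\begin{equation}\label{eq:RT}
R(T')\ge\ell_d-b-O(\ln\sigma).
\end{equation}

\emph{From a fixed horizon to two labels.} The optimal binary forecaster has loss at most $\ell_2-(b-L^*)$ whenever $L^*\le b$, since unanimous experts can force a further expected loss of $b-L^*$. Run a binary uniform adversary for $T'$ rounds. Let $\tau$ be the first time at which $L^*>b$, or $T'$ if there is none. Then $\E[\tau/2-L^*_\tau]\le\ell_2-b+1$, and so
$$\E[T'/2-L^*_{T'}]\le\ell_2-b+1+\tfrac12\E(T'-\tau).$$
It remains to find an adversary with $\E(T'-\tau)\le1$ for which the left side is at least $\ell_d-b-O(\ln\sigma)$. Let $\kappa$ be a large constant.

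If $n\le\sigma^\kappa$, take $T'=2b-\lceil2\sqrt{b\ln(2b)}\rceil$. Here $\lambda=O(\ln\sigma)$, so $D-T'=O(\sigma\ln\sigma)$. Use the adversary attaining $R(T')$. Hoeffding's inequality for the first expert gives $\E(T'-\tau)\le T'\,\P(S_{T'}>b)\le1$, and \eqref{eq:RT} finishes this case.

If $n>\sigma^\kappa$, let $t_0=\lceil(D+2b)/2\rceil$. By \eqref{eq:D} and \eqref{eq:ratio}, $D-t_0\asymp\sigma\lambda$ and $nP_t\ge e^{c(D-t)/\sigma}$ for $t_0\le t\le D$. Take $T'=D-\lceil(3/c)\sigma\ln\sigma\rceil$, which exceeds $t_0$ if $\kappa$ is large. Run the adversary attaining $R(T')$, but replace the predictions of a uniformly random set of $m=\lceil n/\sigma^2\rceil$ experts by independent fair bits. Let $\tau_0$ be the first time at which all of these $m$ experts have more than $b$ mistakes.

We have $mP_t\ge\sigma+c(T'-t)$ for $t_0\le t\le T'$. For $t<t_0$ we have $mP_t\ge mP_{t_0}\ge n^{c'}$ with $c'>0$ constant, and $t_0\le n$. Therefore
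$$\E(T'-\tau)\le\E(T'-\tau_0)_+\le\sum_{t<T'}e^{-mP_t}\le1 .$$
In particular, the best of the $m$ new experts has at most $b+2$ mistakes in expectation at time $T'$. The best original expert is replaced with probability $m/n$, independently of its own count and of the best count among the new experts. So
$$\E[T'/2-L^*_{T'}]\ge\Big(1-\frac mn\Big)R(T')+\frac mn\Big(\frac{T'}2-b-2\Big).$$
Here $m/n\le2/\sigma^2$, and $T'/2\ge\ell_d-O(\sigma\ln\sigma)$ by Theorem~\ref{thm:known}. Together with \eqref{eq:RT} this completes the proof.
\end{proof}

\section{Hypothesis Classes}

The class for Theorem~\ref{thm:class} is a union of subclasses, each of which is the hardest one for its own value of $b$. A forecaster who knows $b$ can favor that subclass, while one who does not must keep up with all of them.

We use the Hedge bound \cite{FS97}: given forecasters with losses $\Lambda_j$, prior weights $\omega_j$ and $\eta>0$, some forecaster has loss at most $(\eta\Lambda_j+\ln(1/\omega_j))/(1-e^{-\eta})$ for every $j$.

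\begin{proof}[Proof of Theorem~\ref{thm:class}]
Let $K=\lfloor m^{1/5}\rfloor$, and let $\nu$ be the value of $\partial F/\partial u$ at $(24,1)$. By \eqref{eq:deriv}, $\nu<1$. For $j=1,\dots,K$ put
$$b_j=m+j\lfloor m/K\rfloor,\qquad u_j=24b_j,\qquad n_j=\lceil e^{u_j}\rceil,\qquad r_j=\lceil49m-\nu u_j\rceil\ge m .$$
Choose sequences $w_1,\dots,w_K\in\{0,1\}^{\mathbb N}$ so that the expected Hamming distance from a uniform string of length $m$ to the nearest of their length-$m$ prefixes is at most $m/2-c\sqrt{m\ln m}$. Independent random sequences satisfy this on average, by \eqref{eq:binom}.

The domain is the disjoint union of $\mathbb N$ and the cubes $\{0,1\}^{n_j}$. A hypothesis in $H_j$ differs from $w_j$ in at most $r_j$ points of $\mathbb N$, is a coordinate function on the $j$-th cube, and vanishes on the other cubes. Let $H=\bigcup_jH_j$ and $\Lambda_j(b)=r_j+F(u_j,b)$.

\emph{Known $b$.} Let $b\in[m,2m]$, and suppose some $h\in H_j$ errs at most $b$ times. At a point of $\mathbb N$, predict the label last seen there, or the value of $w_j$ if the point is new. This costs at most $r_j$ plus twice the number of errors of $h$ on $\mathbb N$. On the cubes, $H_j$ amounts to $n_j$ experts, and we use the forecaster of \eqref{eq:F} with the $\theta$ that is optimal for $(u_j,b)$. Since $u_j\ge12b$, this $\theta$ is at most $1/16$, so its bound charges at least $2$ for each error of $h$. The total loss is therefore at most $\Lambda_j(b)+O(1)$.

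Now let $b=b_k$. The function $u\mapsto F(u,b_k)-\nu u$ has its maximum at $u_k$. By \eqref{eq:deriv}, its second derivative is at most $-c/m$ on $[24m,48m]$. Hence
$$\Lambda_j(b_k)\le\Lambda_k(b_k)-c\,m^{3/5}\qquad(j\ne k).$$
Combine the $K$ forecasters by Hedge with $\eta=m^{-1/2}$, giving weight $1/2$ to the $k$-th and dividing the rest equally. This adds $O(\sqrt m)$ to the bound for the $k$-th forecaster and $O(\sqrt m\ln m)$ to each of the others. So
\begin{equation}\label{eq:Mb}
M_{b_k}(H)\le\Lambda_k(b_k)+O(\sqrt m).
\end{equation}

\emph{Unknown $b$.} Present the first $m$ points of $\mathbb N$ with fair random labels. Let $w_k$ be the sequence nearest to these labels, at distance $\delta$. Continue with new points and fair labels until the labels differ from $w_k$ in $r_k$ places. The expected loss so far is $\E[m/2+r_k-\delta]$.

Then play the game with $n_k$ experts and mistake bound $b_k$ on the $k$-th cube. By Theorem~\ref{thm:known} this forces a further loss of $F(u_k,b_k)-O(\ln m)$. Some hypothesis in $H_k$ errs at most $b_k$ times on the whole sequence. By \eqref{eq:Mb}, the loss exceeds $M_{b_k}(H)$ in expectation by at least
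$$\E[m/2-\delta]-O(\sqrt m)\ge c\sqrt{m\ln m}.$$
Some sequence attains this excess. Its best hypothesis makes $b\le b_k$ mistakes, so $M_b(H)\le M_{b_k}(H)=O(m)$. Finally $M_b(H)\ge m/2$, because $H$ realizes every labeling of the first $m$ points.
\end{proof}

\end{document}
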